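# Strongly Polynomial Graph Sequences Beyond Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of graphs $(H_n)$ is strongly polynomial if, for every graph $F$, the number of homomorphisms from $F$ to $H_n$ is a polynomial in $n$. The standard examples are described by finitely many patterns of equalities and inequalities between indices. Goodall, Nešetřil and Ossona de Mendez conjectured that such descriptions account for strongly polynomial sequences in general, and proved this for bounded degree.

We disprove the conjecture and show that no countable list of constructions can replace it: an *arbitrary* sequence of $n$-vertex graphs can be read off, by one fixed local rule, from a nested strongly polynomial sequence. We also find the exact order of the maximum degree at which the conjecture fails. It holds for maximum degree $o(n)$ and fails for explicit star forests of maximum degree $n$. Finally, it holds when the graphs carry actions of products of symmetric groups with boundedly many invariant linear layers.

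## 1 Introduction

Our subject is the problem of de la Harpe & Jaeger (1995) of determining which sequences of graphs give rise to graph polynomials. Graphs are finite and simple, and $\hom(F,H)$ counts homomorphisms from $F$ to $H$. A sequence $(H_n)_{n\ge1}$ is *strongly polynomial* if for every $F$ there is a polynomial that equals $\hom(F,H_n)$ for **all** $n\ge1$. For example, $H_n=K_n$ gives the chromatic polynomial. A sequence is *nested* if each $H_n$ is isomorphic to an induced subgraph of $H_{n+1}$.

One source of examples is symmetry. Maron et al. (2019) characterize permutation invariant and equivariant linear layers by observing that a tensor fixed by all permutations is constant on multi-indices with the same *equality pattern*. The indicators of these patterns form a basis whose size does not grow with $n$, so one list of coefficients defines a layer for every $n$. A symmetric 0/1 layer with zero diagonal is the adjacency matrix of a graph on tuples, and these graphs form a strongly polynomial sequence.

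The construction extends to ordered node sets. Write $[n]=\{1,\dots,n\}$. Fix nonconstant polynomials $Q_1,\dots,Q_r$ taking nonnegative integer values at positive integers. Take the disjoint union of the linear orders $[Q_1(n)],\dots,[Q_r(n)]$ and finitely many marked points. The *order pattern* of a tuple records which order or marked point each entry belongs to, and how entries in the same order compare. A *pattern sequence* is, up to isomorphism, one of the following form:

- the vertices are the tuples of a fixed length whose order pattern is in a fixed list;
- two vertices are adjacent when their concatenation has its order pattern in a second fixed list.

These are the quantifier-free interpretations of basic sequences of Goodall, Nešetřil & Ossona de Mendez (2016). They are strongly polynomial, since an order pattern with $t_i$ distinct entries in the $i$-th order is realized by $\prod_i\binom{Q_i(n)}{t_i}$ tuples. Goodall et al. conjectured that, under mild assumptions, the converse holds. They proved it for sequences of uniformly bounded degree.

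In this paper we prove three results.

1. For any graphs $X_n$ on $[n]$, there is a nested strongly polynomial sequence of connected bipartite graphs from which every $X_n$ can be recovered (Theorem 1). Hence there are continuum many such sequences, while there are only countably many pattern sequences.
2. The conjecture holds for maximum degree $o(n)$ and fails for maximum degree $n$ (Theorem 2).
3. The conjecture holds if products of symmetric groups act on the graphs with boundedly many invariant linear layers (Theorem 3).

Since the conjecture allows side conditions, we also give continuum many counterexamples among forests and among regular graphs. We do not decide the vertex-transitive case.

## 2 Previous work

**Polynomial sequences.** Families of strongly polynomial sequences were constructed by de la Harpe & Jaeger (1995) and Garijo et al. (2016), and unified by Goodall et al. (2016). Ramos & White (2019) prove eventual polynomiality of subgraph counts for graphs with compatible symmetric group actions. To our knowledge, the bounded degree theorem of Goodall et al. is the strongest earlier converse, and no counterexample was known. We use that theorem in Section 4. We also use the theorem of Lovász (1967) that $H\cong H'$ whenever $\hom(F,H)=\hom(F,H')$ for all $F$.

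**Equality patterns.** We take the size-independent basis, and its version for several node sets, from Maron et al. (2019). In algebra it is the orbit basis of the partition algebra (Jones, 1994; Martin, 1994). Our construction keeps the finite expansion in patterns, but lets the coefficients be polynomials in the indices.

**Other ingredients.** The pigeonhole step in Proposition 3 is the classical one from the Prouhet–Tarry–Escott problem (Wright, 1935). Alpers & Larman (2015) use such a count to find small point sets with equal projections in many directions. The obstruction in Section 4 is positivity in the binomial basis, an idea familiar from closure properties of #P (Hertrampf et al., 1995; Ikenmeyer & Pak, 2022).

## 3 Strongly polynomial sequences

We first reduce strong polynomiality, for a family of graphs, to equations on power sums. For a finite list $w=(w_1,\dots,w_N)$ put $p_k(w)=\sum_j w_j^k$, with $p_0(w)=N$. Write $(x)_e=x(x-1)\cdots(x-e+1)$.

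For a partition $\gamma$ of $[k]$, let $B^\gamma$ be the equality pattern tensor. Its entry $B^\gamma_a$, for $a\in[N]^k$, is $1$ if the blocks of $\gamma$ are exactly the classes of positions with equal entries in $a$, and $0$ otherwise.

**Proposition 1.** *For every partition $\gamma$ of $[k]$ and every polynomial $q$ in $k$ variables,*
$$\sum_{a\in[N]^k}B^\gamma_a\,q(w_{a_1},\dots,w_{a_k})$$
*is a polynomial in finitely many power sums of $w$. This polynomial does not depend on $N$ or $w$.*

*Proof.* Let $D^\gamma$ be the sum of $B^{\gamma'}$ over all $\gamma'$ equal to or coarser than $\gamma$. It indicates that $a$ is constant on each block of $\gamma$. This system is unitriangular, so $B^\gamma$ is a combination of the $D^{\gamma'}$ with coefficients independent of $N$. The sum of a monomial against $D^{\gamma'}$ is a product of power sums, one for each block. ∎

Suppose that for every $n$ and every ordered pair of distinct $u,v\in[n]$ we are given a list $w(n,u,v)$ of nonnegative integers. Define a graph $H_n$ with three kinds of vertices:

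- the *hubs* are the elements of $[n]$;
- each entry $w_j$ of $w(n,u,v)$ contributes one *link*, adjacent to $u$ and $v$;
- this link has $w_j$ pendant *leaves*.

We say that the lists satisfy the *moment equations* if there are polynomials $P_0,P_1,\dots$ with
$$p_k\big(w(n,u,v)\big)=P_k(n,u,v)\tag{1}$$
for all $k\ge0$, all $n$, and all distinct $u,v\in[n]$.

**Proposition 2.** *If the moment equations hold, then $(H_n)$ is strongly polynomial.*

*Proof.* Fix $F$. A map $\varphi:V(F)\to V(H_n)$ determines a tuple of vertices as follows. For each vertex of $F$, list its image. After a leaf, list its link. After each link, list its first and second hub. The *pattern* of $\varphi$ consists of the kinds of the images and the equality pattern of this tuple.

The patterns come from a finite set independent of $n$, and the pattern determines whether $\varphi$ is a homomorphism. It therefore suffices to count maps with one given pattern.

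A pattern prescribes $h$ distinct hubs, numbered $1,\dots,h$. For each ordered pair $(\alpha,\beta)$ of them it prescribes some number $t\ge0$ of distinct links, carrying $e_1,\dots,e_t\ge0$ distinct leaves. Place the hubs at $a_1,\dots,a_h$, and put $w=w(n,a_\alpha,a_\beta)$. The links and leaves of this pair can then be chosen in
$$\sum_{j_1,\dots,j_t\text{ distinct}}(w_{j_1})_{e_1}\cdots(w_{j_t})_{e_t}$$
ways. By Proposition 1 and equation (1), this is a polynomial $R_{\alpha\beta}(n,a_\alpha,a_\beta)$. The number of maps with the given pattern is thus
$$\sum_{a_1,\dots,a_h\in[n]\text{ distinct}}\ \prod_{\alpha\ne\beta}R_{\alpha\beta}(n,a_\alpha,a_\beta).$$
Expand the summand in powers of $n$ and apply Proposition 1 to the list $(1,\dots,n)$. Its power sums are polynomials in $n$, which proves the claim. ∎

### 3.1 Solving the moment equations

We look for solutions of equation (1) in which we are free to decide which lists contain a zero. The building block is a signed family of affine functions that cancels at all times before a given time $m$, and does not cancel at time $m$.

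**Proposition 3.** *For every $m\ge1$ there are a set $\mathcal L_m$ of at most $256m^5$ affine functions with integer coefficients, and signs $c_m:\mathcal L_m\to\{-1,1\}$, such that:*

1. *$\sum_{\ell:\,\ell(s)=z}c_m(\ell)=0$ for all integers $z$ and $1\le s<m$;*
2. *$\sum_{\ell:\,\ell(m)=0}c_m(\ell)>0$;*
3. *$|\ell(s)|\le288s^4$ for all $\ell\in\mathcal L_m$ and $s\ge m$.*

*Proof.* Put $h=16m^2$, $L=mh$ and $\Omega=[L]\times[h]$, so that $|\Omega|=256m^5$. For a subset $S\subseteq\Omega$, record the numbers
$$\#\{(x,y)\in S:\ x+ys=z\},\qquad s\in[m],\ z\in[2L].$$
For $s\in[m]$, all values of $x+ys$ lie in $[2L]$. Each recorded number is between $0$ and $h$. Since $h+1<2^{8m}$, the number of possible records is at most
$$(h+1)^{2mL}<2^{hL}=2^{|\Omega|}.$$
Hence two different subsets $S,S'$ have the same record. Let $c=1_S-1_{S'}$ and
$$f(Z,T)=\sum_{(x,y)\in\Omega}c(x,y)Z^xT^y .$$
Then $f\neq0$, and $f(Z,Z^s)=0$ for $s\in[m]$.

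As a polynomial in $T$ over $\mathbb Q(Z)$, $f$ has at most $h$ roots. So there is a least positive integer $b$ with $f(Z,Z^b)\ne0$, and $m<b\le h+1$. Choose an exponent $z_0$ whose coefficient in $f(Z,Z^b)$ is nonzero. After exchanging $S$ and $S'$ if necessary, this coefficient is positive.

For each $(x,y)$ with $c(x,y)\neq0$, put the function
$$\ell(s)=x+y(s-m+b)-z_0$$
in $\mathcal L_m$, with sign $c(x,y)$. If $1\le s<m$, then $1\le s-m+b<b$, and the minimality of $b$ gives property 1. The choice of $z_0$ gives property 2. For $s\ge m$, both $x+y(s-m+b)$ and $z_0$ lie between $1$ and $L+h(s+h)\le288s^4$. This gives property 3. ∎

We now superpose any chosen collection of these blocks. Each power sum will detect only finitely many of them. Put $\beta(s)=10^5s^8$.

**Proposition 4.** *For every set $A$ of positive integers there are lists $M(1),M(2),\dots$ of nonnegative integers such that:*

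1. *$M(s)$ has length at most $2\beta(s)^2$ and entries at most $\beta(s)$;*
2. *$M(s)$ contains $0$ if and only if $s\in A$;*
3. *for every $k\ge0$, the function $s\mapsto p_k(M(s))$ is a polynomial on all $s\ge1$.*

*Proof.* Let $\delta_z$ denote the unit mass at $z$. Define the signed measure
$$\mu_s=\sum_{m\in A,\ m\le s}\ \sum_{\ell\in\mathcal L_m}c_m(\ell)\,\delta_{\ell(s)^2+s-m}.$$
It is supported in $[0,\beta(s)]$, because $288^2s^8+s\le\beta(s)$. Its total variation is at most $256s^6\le\beta(s)$. Only the term $m=s$ can contribute at $0$. So $\mu_s(\{0\})$ is positive if $s\in A$, and zero otherwise.

It follows that
$$\mu_s+\beta(s)\sum_{z=1}^{\beta(s)}\delta_z\tag{2}$$
has nonnegative integer masses. Let $M(s)$ list each integer as many times as its mass. Properties 1 and 2 follow.

The $k$-th moment of the second term of (2) is a polynomial in $s$. For the first term, consider
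$$q_{m,k}(s)=\sum_{\ell\in\mathcal L_m}c_m(\ell)\big(\ell(s)^2+s-m\big)^k .$$
This is a polynomial of degree at most $2k$. By property 1 of Proposition 3, it vanishes at $s=1,\dots,m-1$. Therefore the terms with $m>s$ vanish at $s$, and $q_{m,k}$ is identically zero when $m>2k+1$. For every $s\geq 1$, the $k$-th moment of $\mu_s$ is thus
$$\sum_{m\in A,\ m\le s}q_{m,k}(s)=\sum_{m\in A,\ m\le2k+1}q_{m,k}(s).$$
The right-hand side is a fixed finite sum of polynomials. ∎

Propositions 2 and 4 together give our main result.

**Theorem 1.** *For each $n\geq1$, let $X_n$ be any graph on $[n]$. There is a nested strongly polynomial sequence $(H_n)$ of connected bipartite graphs such that, for every $n\ge2$, the following rule recovers $X_n$ from $H_n$:*

- *keep the vertices of degree at least $3$ that have no neighbour of degree $1$;*
- *join two of them if they have a common neighbour of degree $2$.*

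*Proof.* Put $s(n,u,v)=n^3+nu+v$ for $u,v\in[n]$. This map is injective: its values for a given $n$ are distinct and lie strictly between $n^3$ and $(n+1)^3$. Apply Proposition 4 to
$$A=\{s(n,u,v):\ uv\in E(X_n)\}.$$
Since $s(n,u,v)\le3n^3$, the increasing polynomial $K(n)=2\beta(3n^3)^2$ bounds both the length and the entries of $M(s(n,u,v))$.

Put $P(n)=nK(n)$. Let $w(n,u,v)$ be the list $M(s(n,u,v))$ followed by $P(n)$ *padding* entries, each equal to $P(n)$. Then
$$p_k(w(n,u,v))=p_k\big(M(s(n,u,v))\big)+P(n)^{k+1}$$
is a polynomial in $n,u,v$. By Proposition 2, the resulting sequence $(H_n)$ is strongly polynomial. The padding links make $H_n$ connected, and the links form one side of a bipartition.

In $H_n$, each ordered pair of hubs has at most $K(n)+P(n)\le P(n+1)$ links. Each link has at most $P(n+1)$ leaves. Send these links to distinct padding links of the same pair in $H_{n+1}$, and their leaves to distinct leaves of those links. This embeds $H_n$ as an induced subgraph of $H_{n+1}$.

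For $n\ge2$, every hub has degree at least $3$ and no neighbour of degree $1$. Every link has degree $2$ or a neighbour of degree $1$. So the rule keeps exactly the hubs. Two hubs $u,v$ have a common neighbour of degree $2$ exactly when $w(n,u,v)$ or $w(n,v,u)$ contains $0$. This happens exactly when $uv\in E(X_n)$. ∎

**Countable lists of constructions.** Theorem 1 also refutes every variant of the conjecture in which a sequence has a finite description. Allowing quantifiers, quotients or countably many further basic sequences does not help.

**Corollary 1.** *Given countably many graph sequences $(G^{(i)}_n)_n$, $i\ge1$, there is a nested strongly polynomial sequence with $H_n\not\cong G^{(i)}_n$ whenever $n>i$.*

*Proof.* There are at least $n$ isomorphism types of graphs on $[n]$. Choose $X_n$ not isomorphic to any of the $n-1$ graphs that the rule produces from $G_n^{(1)},\dots,G_n^{(n-1)}$, and apply Theorem 1. ∎

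By Theorem 1 and Lovász's theorem, strongly polynomial sequences define continuum many different graph polynomials. In particular, some of these graph polynomials are not computable.

**Forests and regular graphs.** Proposition 4 can also be used directly. Let $C(w,s)$ be connected graphs such that $\hom(F,C(w,s))$ is a polynomial in $w$ and $s$ for each $F$. Let $G_s$ be the disjoint union of the $C(w,s)$ over the entries $w$ of $M(s)$. For connected $F$, the number $\hom(F,G_s)$ is a combination of power sums of $M(s)$ with coefficients polynomial in $s$. Homomorphism counts multiply over the components of $F$, so $(G_s)$ is strongly polynomial.

First take the star $C(w,s)=K_{1,w}$. For connected $F$,
$$\hom(F,K_{1,w})=w^a+w^b\tag{3}$$
if $F$ is bipartite with parts of sizes $a,b$, and the count is zero otherwise. We obtain star forests $G_s$ that have an isolated vertex exactly when $s\in A$.

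Next take the graph on $[w+1]\times[2\beta(s)-w+1]$ in which two pairs are adjacent if they agree in exactly one coordinate. Its homomorphism counts are sums of products of falling factorials, with one term for each admissible pair of equality patterns. Now $G_s$ is $2\beta(s)$-regular, and it has a complete component exactly when $s\in A$. In both cases, varying $A$ gives continuum many sequences.

**Induced subgraphs.** Theorem 1 cannot be strengthened to make $X_n$ itself an induced subgraph of $H_n$. Let $(H_n)$ be strongly polynomial, and let $d$ be the degree of the polynomial $|V(H_n)|$. By inclusion–exclusion, the number of induced embeddings of a $k$-vertex graph is a fixed linear combination of homomorphism counts. It is therefore a polynomial in $n$, of degree at most $dk$. If it is nonzero, it is nonzero at some $n\le dk+1$. So at most
$$\sum_{n\le dk+1}|V(H_n)|^k=k^{O(k)}$$
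of the $2^{\binom k2}$ graphs on $[k]$ occur as induced subgraphs anywhere in the sequence.

## 4 An explicit example

The construction above relies on the pigeonhole principle and has large degrees. We now give an explicit counterexample whose maximum degree has the least possible order of growth. Let
$$T_n=\bigsqcup_{i=1}^n\ (n-2i)^2\,K_{1,i}$$
be the forest with $(n-2i)^2$ stars having $i$ leaves, for each $i\in[n]$. For even $n\ge4$ it has no vertex of degree $n/2$. We show that a pattern sequence cannot have such a gap in its degrees.

**Proposition 5.** *Let $(G_n)$ be a pattern sequence in which $G_n$ has maximum degree at most $n$. Fix an order pattern of vertices. There are integers $c,c'$ such that the set of degrees of the vertices with this pattern has one of the following forms, the same for all large $n$:*
$$\{c\},\qquad\{n+c'\},\qquad\{c,c+1,\dots,n+c'\}.$$

*Proof.* Suppose the pattern has $t_i$ distinct entries in the $i$-th order. A vertex $a$ with this pattern cuts the rest of that order into gaps of lengths $g_{i0},\dots,g_{it_i}\ge0$, with sum $Q_i(n)-t_i$. Every such choice of lengths occurs.

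The number of tuples $b$ for which $(a,b)$ has a prescribed order pattern is $\prod_{i,j}\binom{g_{ij}}{e_{ij}}$. Here $e_{ij}$ is the number of distinct entries of $b$ in the gap $(i,j)$. The degree of $a$ is thus a fixed sum of such products, with nonnegative integer coefficients.

Each $Q_i$ either has degree at least two or is linear with positive integer slope. We can therefore make all gaps of length $\Omega(n)$ simultaneously. A product with $\sum e_{ij}\ge2$ would then force degree $\Omega(n^2)$, so no such product occurs. Hence
$$\deg a=c+\sum_{i,j}c_{ij}g_{ij}$$
with nonnegative integers $c$ and $c_{ij}$.

The largest value of this expression is $c+\sum_i(\max_jc_{ij})(Q_i(n)-t_i)$, and it is at most $n$. If all $c_{ij}$ vanish, we get the first form. Otherwise exactly one order $i$ has nonzero coefficients, $Q_i$ is linear with slope $1$, and every $c_{ij}$ is $0$ or $1$. If all coefficients of this order equal $1$, we get the second form. If both values occur, moving length between two gaps gives the third. ∎

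**Theorem 2.** *Every strongly polynomial sequence of maximum degree $o(n)$ is a pattern sequence. The sequence $(T_n)$ is nested and strongly polynomial, has maximum degree $n$, and is not a pattern sequence.*

*Proof.* Let $(H_n)$ be strongly polynomial with maximum degree $o(n)$, and suppose $|V(H_n)|=O(n^d)$. The quantity
$$S_k(n)=\sum_{v\in V(H_n)}(\deg v)_k$$
is a linear combination of the counts $\hom(K_{1,j},H_n)=\sum_v(\deg v)^j$. It is therefore a polynomial, of degree at most $d(k+1)$. If $k$ is large, then all graphs $H_n$ with $n\le d(k+1)+1$ have maximum degree below $k$. So $S_k$ has more roots than its degree, and vanishes identically. The degrees are thus uniformly bounded, and the theorem of Goodall et al. (2016) applies.

We turn to $(T_n)$, whose maximum degree is clearly $n$. By equation (3), for connected $F$ the count $\hom(F,T_n)$ is zero or $\sum_{i=1}^n(n-2i)^2(i^a+i^b)$. Hence $(T_n)$ is strongly polynomial.

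For every $i\le n$,
$$\sum_{j=i}^n(n-2j)^2\le\sum_{j=i}^n\frac{(n+1-2j)^2+(n-1-2j)^2}{2}\le\sum_{j=i}^{n+1}(n+1-2j)^2 .$$
So the number of stars with at least $i$ leaves does not decrease from $T_n$ to $T_{n+1}$. Matching stars in decreasing order of size embeds $T_n$ as an induced subgraph of $T_{n+1}$.

Suppose $(T_n)$ were a pattern sequence. For large $n$ it has a vertex of degree $\lfloor n/3\rfloor$. There are finitely many vertex patterns, so one of them has the third form in Proposition 5. Then $T_n$ has a vertex of degree $n/2$ for all large even $n$, a contradiction. ∎

## 5 Sequences with multi-node symmetry

We end with a hypothesis under which the conjecture is true. Let $Q_1,\dots,Q_r$ be as in Section 1, and put $\Gamma_n=S_{Q_1(n)}\times\dots\times S_{Q_r(n)}$. When $\Gamma_n$ acts on a graph $H$, the dimension of the space of invariant linear layers $\mathbb R^{V(H)}\to\mathbb R$ is the number of vertex orbits.

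We need the following consequence of Dixon & Mortimer (1996, Theorem 5.2A). Fix $k$ and let $N$ be large. If a subgroup of $\mathrm{Alt}([N])$ has index less than $\binom Nk$, then there is a set $\Delta\subset[N]$ with $|\Delta|<k$ such that the subgroup preserves $\Delta$ and contains $\mathrm{Alt}([N]\setminus\Delta)$.

**Theorem 3.** *Let $(H_n)$ be strongly polynomial and let $c$ be a constant. Suppose that, for infinitely many $n$, the group $\Gamma_n$ acts on $H_n$ by automorphisms and the space of invariant linear layers has dimension at most $c$. Then $(H_n)$ is a pattern sequence.*

*Proof.* Fix $k$ such that $|V(H_n)|<\binom{Q_i(n)}k$ for all $i$ and all large $n$. Consider a large $n$ for which the action exists. The subgroup $\mathcal A=\prod_i\mathrm{Alt}([Q_i(n)])$ has at most $2^rc$ vertex orbits.

Apply the cited theorem to the stabilizer of a vertex $v$ in the $i$-th factor of $\mathcal A$. It gives a set $\Delta_i(v)$ of size less than $k$. This set is the complement of the unique largest orbit of that stabilizer. Consequently $\Delta_i(gv)=g\Delta_i(v)$ for all $g\in\mathcal A$.

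For each $\mathcal A$-orbit $o$, choose a vertex $v_o$ and a tuple $a_o$ listing $\Delta_1(v_o),\dots,\Delta_r(v_o)$. Let $U_o$ be the set of tuples of the same shape with distinct entries. The group $\mathcal A$ is transitive on $U_o$, and the stabilizer of $a_o$ fixes $v_o$. Hence
$$\pi_o(ga_o)=gv_o$$
defines an equivariant map from $U_o$ onto $o$. Two tuples with the same image list the same sets $\Delta_i$, so they are rearrangements of each other.

Consider the 0/1 tensors
$$E_o(a,b)=1[\pi_o(a)=\pi_o(b)],\qquad J_{oo'}(a,b)=1[\pi_o(a)\text{ is adjacent to }\pi_{o'}(b)].$$
They are fixed by $\mathcal A$. For large $n$, the orbits of $\mathcal A$ on tuples of this bounded length are given by the equality patterns within each node set. So these tensors are 0/1 combinations of the multi-node basis of Maron et al. (2019). The number of orbits, the shapes, and these coefficients range over a finite set independent of $n$. One choice of these data therefore occurs for infinitely many $n$.

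Use this choice to define a graph $G_n$ for every $n\geq1$. Its vertices are the pairs $(o,a)$ such that $a\in U_o$ is lexicographically least among its rearrangements $b$ with $E_o(a,b)=1$. Adjacency is given by the tensors $J_{oo'}$. Both conditions depend only on order patterns. Representing $o$ by a marked point, and repeating that point to pad the tuples to a common length, shows that $(G_n)$ is a pattern sequence.

We have $G_n\cong H_n$ for infinitely many $n$. For each $F$, the polynomials $\hom(F,G_n)$ and $\hom(F,H_n)$ therefore coincide. By Lovász's theorem, $G_n\cong H_n$ for every $n$. ∎

The bound on the dimension cannot be dropped. The group $S_n$ acts faithfully on $T_n$ by permuting the leaves of one largest star.
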